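# The power envelope for simultaneous tests of the mean vectors and covariance matrices of several high-dimensional normal populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the largest asymptotic power of an affine invariant test of the hypothesis that $k$ normal populations have equal mean vectors and equal covariance matrices. The dimension is proportional to the sample sizes and may exceed each of them. The formula is explicit and holds uniformly over alternatives of arbitrary rank, whose covariance matrices need not commute. It shows that a covariance difference too weak to be detected consistently amplifies a mean difference, by a factor that can be arbitrarily large. No combination of an invariant covariance test with Hotelling's test or a MANOVA test captures this gain. The proof combines Random Matrix Theory (RMT) with a bound on a Fisher information on the Grassmannian.

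## 1 Introduction

When groups are compared on many variables, it is rarely known in advance whether they differ in their means, their covariances or both. It is therefore natural to test the two together. Let $x_1^{(t)},\dots,x_{N_t}^{(t)}$, $t=1,\dots,k$, be independent samples from $N_p(\mu_t,\Sigma_t)$, and consider
$$
\mathrm H_0:\ \mu_1=\dots=\mu_k\ \text{ and }\ \Sigma_1=\dots=\Sigma_k .
\tag{1}
$$
Let $A_t$ and $H$ be the within-group and between-group sums of squares and products, and let $N=\sum_tN_t$. The likelihood ratio test (LRT) of Wilks [1] uses
$$
\prod_t|A_t|^{N_t/2}\Big/\Big|\sum_tA_t+H\Big|^{N/2}.
$$
It is unbiased [2]. It is also affine invariant, so it needs no assumption on the structure of the common covariance matrix.

High-dimensional null limits of the LRT were obtained in [3, 4] for $p<\min_tN_t$. For $k=2$, Niu, Li, Luo and Bai [5], building on [6], modified the statistic to allow $p<N-2$ and non-normal data. They left its behavior under alternatives open. Other simultaneous procedures add a mean statistic to a covariance statistic [7], or combine asymptotically independent $p$-values [8, 9]. It is suggested in [5] that weighted combinations may lose power. To decide such a question one must know how much power is available.

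Published optimality results treat the two parts of (1) separately. The power of Hotelling's test was found in [10]. For a single covariance matrix, see [11] for the minimax rate, [12, 13] for power envelopes against finitely many spikes, and [14] for optimal linear spectral statistics. The closest work is that of Johnstone and Onatski [15]. Among other cases, they found the envelope for a rank-one difference between two covariance matrices, with $p$ at most both sample sizes.

In this paper we find the envelope of affine invariant tests for the full hypothesis (1), for any fixed $k$ and any rank. We also find the envelope for invariant tests that treat means and covariances separately. The second is strictly smaller at local alternatives in which the covariances differ along the mean differences.

The contour integrals of [15] are not available here. We show instead that the square root of the likelihood ratio has bounded energy on the Grassmannian. By invariant theory it is then nearly a polynomial in finitely many statistics, and a central limit theorem identifies it.

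Several ingredients have precedents. Log-likelihood ratios are expanded in cycle statistics in [16]. Integration by parts on the orthogonal group is used as in [17], and the operator in Lemma 6 is of the non-backtracking type studied in [18]. The mean plays a role like that of a weak external field in the spherical spin glass [19].

Section 2 states the results, Section 3 evaluates them in two models, and Section 4 discusses their scope. The proofs are in Appendix A.

## 2 Main Results

We begin with notation. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\langle A,B\rangle=\operatorname{tr}A'B$. The standard normal distribution function is $\Phi$, with upper $\alpha$ quantile $z_\alpha$. A subscript $0$ on $\mathbb P$ or $\mathbb E$ refers to $\mathrm H_0$. Let
$$
n_t=N_t-1,\quad n=\sum_tn_t,\quad q=k-1,\quad m=n+q,\quad c_t=\frac{n_t}{n},\quad r=\frac pn,\quad \gamma=\frac{1-r}{r}.
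$$
With $\bar\Sigma=\sum_tc_t\Sigma_t$ and $\bar\mu=\sum_tN_t\mu_t/N$, put
$$
E_t=\bar\Sigma^{-1/2}\Sigma_t\bar\Sigma^{-1/2}-I,\qquad
\Omega=\sum_tN_t\,\bar\Sigma^{-1/2}(\mu_t-\bar\mu)(\mu_t-\bar\mu)'\bar\Sigma^{-1/2},\qquad
\Gamma=\gamma\sum_tc_t\,E_t\otimes E_t .
$$
If $\|\Gamma\|<1$, define
$$
\begin{aligned}
K&=-\tfrac12\log\det(I-\Gamma)+\frac{\gamma}{2n}\operatorname{vec}(\Omega)'(I-\Gamma)^{-1}\operatorname{vec}(\Omega),\\
K_{\rm sep}&=-\tfrac12\log\det(I-\Gamma)+\frac{\gamma}{2n}\operatorname{tr}\Omega^2 .
\end{aligned}
\tag{2}
$$
If $\|\Gamma\|\ge1$, set $K=K_{\rm sep}=\infty$.

Next we put the data in canonical form. Helmert transformations give an $n\times p$ matrix $Y$ with independent rows, whose $t$-th block has $n_t$ rows distributed as $N_p(0,\Sigma_t)$ and Gram matrix $A_t$. Let $(h_{at})$ be a $q\times k$ matrix with orthonormal rows orthogonal to $(\sqrt{N_t})_t$. Let $\Delta$ have rows $d_a'$, where $d_a=\sum_th_{at}\sqrt{N_t}\,\bar x^{(t)}$. Then $\Delta$ is independent of $Y$. Set
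$$
X=\begin{pmatrix}Y\\ \Delta\end{pmatrix},\qquad P=X(X'X)^{-1}X',\qquad Q=Y(Y'Y)^{-1}Y',\qquad T=\Delta(Y'Y)^{-1}\Delta' .
$$

A test is *invariant* if it is unchanged when one invertible affine map is applied to all observations. Equivalently, it is a function of $P$. Under $\mathrm H_0$, $P$ is uniformly distributed on the rank-$p$ orthogonal projections of $\mathbb R^m$.

We call a test *separated* if it is a function of $(Q,T)$. Every invariant function of $A_1,\dots,A_k$ is a function of $Q$, while Hotelling's statistic and the classical MANOVA statistics are functions of $T$. Thus every combination of such statistics is separated, including the tests of [1] and [5].

We use two assumptions.

- **Assumption A:** $k\ge2$ is fixed. As $n\to\infty$, each $c_t$ has a positive limit and $r$ has a limit in $(0,1)$.
- **Assumption B:** $\Sigma_t\succeq\epsilon\bar\Sigma\succ0$ for all $t$, where $\epsilon>0$ is fixed.

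**Remark 1.** Assumption B restricts only the ratios of the covariance matrices, and $\bar\Sigma$ is arbitrary. In Theorem 2.1 it is needed only for those $t$ with $\lim p/n_t\ge1$; see Section A.5. The case $p/n_t\to1$ is allowed.

For a given alternative, let $\beta$ and $\beta_{\rm sep}$ be the largest powers of invariant and of separated tests of level $\alpha\in(0,1)$.

**Theorem 2.1.** *Under Assumption A, uniformly over all $(\mu_t,\Sigma_t)_{t\le k}$ satisfying Assumption B,*
$$
\beta-\Phi\big(\sqrt K-z_\alpha\big)\to0,\qquad \beta_{\rm sep}-\Phi\big(\sqrt{K_{\rm sep}}-z_\alpha\big)\to0 .
$$
*In particular, a consistent invariant test against a sequence of such alternatives exists if and only if $K\to\infty$.*

**Remark 2.** By (6) below, $K\ge K_{\rm sep}$. When both are finite, equality holds if and only if $E_t\Omega=0$ for all $t$. For $k=2$, the case $\Gamma=0$ gives the power of Hotelling's test [10], and the case $\Omega=0$ with $E_1$ of rank one gives the two-sample envelope of [15].

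We now describe the statistics that attain the envelope. Choose real numbers $g_a(t)$, $a\le q$, convergent as $n\to\infty$, such that $\sum_tc_tg_a(t)=0$ and $\sum_tc_tg_a(t)g_b(t)=\mathbf 1\{a=b\}$. Let $\Pi_t$ be the coordinate projection on the $t$-th block of rows of $Y$, acting on $\mathbb R^n$ or $\mathbb R^m$ as required. Put
$$
D_a=\sum_tg_a(t)\Pi_t,\qquad \mathring P=\frac{P-rI}{\sqrt{r(1-r)}},\qquad \Theta_a=\sqrt\gamma\sum_tc_tg_a(t)E_t,\qquad \delta_a=\bar\Sigma^{-1/2}\,\mathbb E d_a .
$$
Let $w=w_1\cdots w_l$ be a word of length $|w|=l$ in the letters $1,\dots,q$. Write $\Theta_w=\Theta_{w_1}\cdots\Theta_{w_l}$, with $\Theta_\emptyset=I$. Define
$$
\begin{aligned}
U_w&=\operatorname{tr}(\mathring PD_{w_1}\cdots\mathring PD_{w_l})-\mathbb E_0\operatorname{tr}(\mathring PD_{w_1}\cdots\mathring PD_{w_l}), & u_w&=\operatorname{tr}\Theta_w &&(l\ge1),\\
W_{awb}&=\sqrt n\,\big(\mathring PD_{w_1}\cdots\mathring PD_{w_l}\mathring P\big)_{n+a,\,n+b}, & v_{awb}&=\sqrt{\gamma/n}\;\delta_a'\Theta_w\delta_b &&(l\ge0),
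\end{aligned}
$$
and
$$
S_d=\sum_{1\le|w|\le d}\frac{u_wU_w}{2|w|}+\frac12\sum_{|w|\le d}\sum_{a,b}v_{awb}W_{awb}.
\tag{3}
$$
Let $K_d$ be the right side of (3) with $U,W$ replaced by $u,v$.

Let $U^*$ and $W^*$ be independent centered Gaussian families with the following covariances.

- $\operatorname{Cov}(U_w^*,U_{\tilde w}^*)$ counts those of the $2|w|$ cyclic rotations and reflections that take $w$ to $\tilde w$.
- $\operatorname{Cov}(W_{awb}^*,W^*_{\tilde a\tilde w\tilde b})$ counts those of the two maps, identity and reversal, that take the string $awb$ to $\tilde a\tilde w\tilde b$.

Finally, let $\mathcal L(P)$ be the likelihood ratio of $P$ for the alternative against $\mathrm H_0$.

**Theorem 2.2.** *Let Assumptions A and B hold along a sequence of alternatives.*

*(i) If*
$$
\max_t\big(\|E_t\|_F+|\operatorname{tr}E_t|\big)=O(1)
\tag{4}
$$
*and*
$$
\operatorname{tr}\Omega=O(\sqrt n),
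\tag{5}
$$
*then $(U-u,\,W-v)$ converges to $(U^*,W^*)$ in finite-dimensional distributions.*

*(ii) If $K$ is bounded, the null and alternative laws of $P$ are mutually contiguous, and for every $\eta>0$,*
$$
\lim_{d\to\infty}\limsup_{n\to\infty}\mathbb P_0\big(|\log\mathcal L-S_d+K/2|>\eta\big)=0 .
$$

Suppose that $K$ is bounded away from $0$ and $\infty$. For large fixed $d$, the rejection region
$$
\{S_d>z_\alpha\sqrt{K_d}\}
$$
has asymptotic size $\alpha$ and power $\Phi(\sqrt{K_d}-z_\alpha)+o(1)$. The loss $K-K_d$ decreases geometrically in $d$.

**Remark 3.** It is proved in [5], under the assumptions made there, that the Hotelling term of the modified LRT is asymptotically constant under $\mathrm H_0$. By contiguity this remains true whenever $K$ is bounded. The test is then asymptotically equivalent to a function of $Q$, so its power is at most $\Phi(\sqrt{K_{\rm cov}}-z_\alpha)+o(1)$, where $K_{\rm cov}=-\frac12\log\det(I-\Gamma)$.

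## 3 Numerical study

We evaluate the limiting formulas in two models. The numbers are computed from (2) and are not Monte Carlo estimates.

**Model I.** Let $k=2$ and $\Theta_1=\vartheta xx'$, with $\|x\|=1$ and $|\vartheta|<1$, and let $\delta_1$ be parallel to $x$. This describes a treatment that acts in one direction, with an effect that varies between subjects. With $\psi^2=\gamma\operatorname{tr}\Omega^2/(2n)$,
$$
K=-\tfrac12\log(1-\vartheta^2)+\frac{\psi^2}{1-\vartheta^2},\qquad K_{\rm sep}=-\tfrac12\log(1-\vartheta^2)+\psi^2 .
$$
For fixed $\psi>0$, the ratio $K/K_{\rm sep}$ tends to infinity as $|\vartheta|\to1$.

*Table 1. Limiting powers in Model I for $\psi=1$ and $\alpha=0.05$. All columns are attainable with, for example, $n_1=n_2=5p$.*

| $\vartheta$ | 0 | 0.5 | 0.7 | 0.9 | 0.95 |
|---|---|---|---|---|---|
| Best invariant test | 0.26 | 0.33 | 0.45 | 0.79 | 0.96 |
| Best separated test | 0.26 | 0.28 | 0.31 | 0.39 | 0.43 |
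| Upper bound for the modified LRT | 0.05 | 0.10 | 0.14 | 0.23 | 0.29 |

**Model II.** Let $k=3$, $c_t=1/3$, $\Omega=0$, $0<\theta<1$, and
$$
E_t=\theta\begin{pmatrix}\cos(2\pi t/3)&\sin(2\pi t/3)\\ \sin(2\pi t/3)&-\cos(2\pi t/3)\end{pmatrix}\oplus0 .
$$
The nonzero eigenvalues of $\Gamma$ are $\pm\gamma\theta^2$, so consistent detection begins at $\gamma\theta^2=1$. For commuting $E_t$ one has $\|\Gamma\|=\max_{\|x\|=1}\gamma\sum_tc_t(x'E_tx)^2$. Here that maximum is only $\gamma\theta^2/2$. Thus for three or more populations the threshold need not be determined by the most heterogeneous direction.

## 4 Conclusions and discussions

We have found the power envelope of affine invariant tests of (1) in proportional dimension. The covariance differences enter through the single matrix $\Gamma$. Its norm gives the phase transition, its determinant gives the information on covariances, and its resolvent amplifies the information on means. The amplification is carried by the statistics $W_{awb}$ with $w\ne\emptyset$, which separated tests discard.

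The results concern normal populations and invariant tests. They do not bound the power of tests such as those of [7, 8], which use a preferred coordinate system or metric. As with any envelope, the optimal statistic depends on the alternative. We have not treated adaptation to an unknown alternative, growing $k$, or failure of Assumption B in a group with $\lim p/n_t\ge1$.

## Appendix A Proofs of the main results

By invariance we take $\bar\Sigma=I$. Then $\Sigma_t=I+E_t$, $\sum_tc_tE_t=0$ and $\epsilon I\preceq\Sigma_t\preceq c_t^{-1}I$. Write $M=\mathbb E\Delta$, so that $\Omega=M'M$. Positive constants $c,C$ do not depend on $n$, and $\mathring Q$ is defined in the same way as $\mathring P$.

Since $E_t=\gamma^{-1/2}\sum_ag_a(t)\Theta_a$, we have $\Gamma=\sum_a\Theta_a\otimes\Theta_a$. Hence
$$
K=\sum_{l\ge1}\frac{\operatorname{tr}\Gamma^l}{2l}+\frac\gamma{2n}\sum_{l\ge0}\operatorname{vec}(\Omega)'\Gamma^l\operatorname{vec}(\Omega)
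=\sum_{w\ne\emptyset}\frac{u_w^2}{2|w|}+\frac12\sum_{a,w,b}v_{awb}^2 .
\tag{6}
$$
This also holds when $\|\Gamma\|\ge1$, because $\operatorname{tr}\Gamma^{2j}\ge\|\Gamma\|^{2j}$. Omitting the $v_{awb}$ with $w\ne\emptyset$ gives $K_{\rm sep}$. It follows that $K=O(1)$ if and only if (4) and (5) hold and $\limsup\|\Gamma\|<1$. In that case $K-K_d\le C\rho^d$ for some $\rho<1$.

### A.1 Results from RMT and harmonic analysis

We use three standard facts.

**(F1)** If $O$ is Haar distributed on $SO(p)$, a $C$-Lipschitz function of $O$ has variance $O(1/p)$ [20, Section 4.4]. Also $\operatorname{tr}(AOBO')=p^{-1}\operatorname{tr}A\operatorname{tr}B+O_P(\|A\|_F\|B\|_F/p)$.

**(F2)** With probability at least $1-e^{-cn}$, all singular values of $Y/\sqrt n$ lie in $[c,C]$. For the lower bound, combine $\mathbb P(\|Yx\|\le\eta\sqrt n)\le(C\eta)^n$ for unit $x$ with a net of $(C/\eta)^p$ unit vectors.

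**(F3)** For matrices of full column rank, the projections on the column spaces of $X_1$ and $X_2$ differ in norm by at most $C\|X_1-X_2\|/s_{\min}(X_1)$.

Let $\tau$ be the free product trace for a projection of trace $r$ and a partition of unity with traces $c_1,\dots,c_k$. Under $\tau$, the nonempty alternating words in $\mathring Q$ and the $D_a$ are centered and orthonormal. Write
$$
V_w=D_{w_1}\mathring QD_{w_2}\cdots\mathring QD_{w_l},\qquad V_\emptyset=I .
$$

**Lemma 1.** *Let $Q$ be a uniform rank-$p$ projection of $\mathbb R^n$. The following statements hold, and remain true if the dimension and the ranks are changed by bounded amounts.*

*(a) For each polynomial $f$, $\mathbb E\operatorname{tr}f(Q,\Pi_1,\dots,\Pi_k)=n\tau(f)+O(1)$, and the trace has variance $O(1)$.*

*(b) The traces $\operatorname{tr}(\mathring QV_w)$, $w\ne\emptyset$, centered at their means, converge jointly to $U^*$.*

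*(c) Uniformly in unit vectors $x,y$, we have $x'\mathring QD_{w_1}\cdots\mathring QD_{w_l}\mathring Qy\to0$ in probability for each $l\ge0$.*

*(d) There is $C$ such that for each fixed $l\ge1$, with probability tending to one,*
$$
\Big\|\sum_{|w|=l}\alpha_w\mathring QV_w\Big\|\le Cl\Big(\sum_{|w|=l}\alpha_w^2\Big)^{1/2}\quad\text{for all real }(\alpha_w).
$$

*Proof.* Part (a) is the orthogonal Weingarten expansion [21] together with (F1). Part (b) is the real second order freeness of an orthogonally invariant matrix from deterministic matrices [22].

In (c), the expectation of the matrix commutes with $\prod_tO(n_t)$. It is therefore a combination of the $\Pi_t$, whose coefficients tend to zero by (a). Now apply (F1).

For (d), operator norms of polynomials in a GOE matrix and coordinate projections of proportional ranks converge to those of their free limits [23]. A standard Gaussian $n\times p$ matrix $Z$ is a corner of a GOE matrix. By (F2), its column projection is a continuous function of $ZZ'/n$. So norms of polynomials in $(Q,\Pi_1,\dots,\Pi_k)$ converge to their norms in the reduced free product. There, a combination $f$ of alternating centered words of length $j$ satisfies $\|f\|\le C(2j+1)\tau(f^*f)^{1/2}$, by the Haagerup inequality of [24, Section 3]. A finite net gives uniformity in $(\alpha_w)$. ∎

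For a function $f$ of $P$, let $\partial_{ij}f$ be its derivative under conjugation by $\exp\{s(e_ie_j'-e_je_i')\}$ at $s=0$. Put $\mathcal E(f)=\mathbb E_0\sum_{i<j}(\partial_{ij}f)^2$.

**Lemma 2.** *Let $f$ be smooth with $\mathbb E_0f^2=1$. Let $f_d$ be its projection in $L^2(\mathbb P_0)$ on the polynomials of degree at most $d$ in the entries of $P$. Then*
$$
\mathbb E_0f^2\log f^2\le C\,\mathcal E(f)/m,\qquad \mathbb E_0(f-f_d)^2\le\mathcal E(f)/(md).
$$

*Proof.* The first bound is the logarithmic Sobolev inequality on $SO(m)$ [20, Section 4.4].

By [25], $L^2(\mathbb P_0)$ is the orthogonal sum of representations of highest weight $2\lambda$, where $\lambda$ runs over partitions with at most $\min(p,m-p)$ parts. The summand indexed by $\lambda$ consists of polynomials of degree at most $|\lambda|$. On it, $-\sum_{i<j}\partial_{ij}^2$ has eigenvalue $\sum_i2\lambda_i(2\lambda_i+m-2i)$. If $\lambda$ has $j\le m/2$ parts, Chebyshev's sum inequality bounds this below by $2|\lambda|(m+1-j)\ge m|\lambda|$. This gives the second bound. ∎

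### A.2 The limit of $(U,W)$

Let
$$
J_w=n(Y'Y)^{-1}Y'V_wY(Y'Y)^{-1},\qquad \kappa_\emptyset=(1-r)\sqrt\gamma,\qquad \kappa_w=\gamma\quad(w\ne\emptyset).
$$

**Lemma 3.** *Suppose that (4) holds.*

*(a) The variables $\operatorname{tr}(\mathring QV_w)-\mathbb E_0\operatorname{tr}(\mathring QV_w)-u_w$, $w\ne\emptyset$, converge jointly to $U^*$.*

*(b) The quantities $\|J_w\|$, $\operatorname{tr}(E_tJ_w)$ and $\operatorname{tr}J_w-\mathbf 1\{w=\emptyset\}n/\gamma$ are $O_P(1)$. Moreover $\kappa_w\kappa_{\tilde w}n^{-1}\operatorname{tr}(J_wJ_{\tilde w}')\to\mathbf 1\{w=\tilde w\}$ in probability.*

*(c) For deterministic unit vectors $x,y$, $\ \kappa_wx'J_wy-\sqrt\gamma\,x'\Theta_wy\to0$ in probability.*

*Proof. Step 1: part (b) under $\mathrm H_0$.* Let $A=n(Y'Y)^{-1}$ and $\hat Y=Y(Y'Y)^{-1/2}$. Then $J_w=A^{1/2}\hat Y'V_w\hat YA^{1/2}$. The matrix $A$ is orthogonally invariant and independent of $\hat Y$. The inverse Wishart moments give $\operatorname{tr}A=n/\gamma+O_P(1)$ and $p^{-1}\operatorname{tr}A^2=(1-r)^{-3}+o_P(1)$.

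For nonempty $w,\tilde w$, Lemma 1(a) gives
$$
\operatorname{tr}(QV_w)=O_P(1),\qquad n^{-1}\operatorname{tr}(QV_wQV_{\tilde w}')=r^2\mathbf 1\{w=\tilde w\}+o_P(1).
$$
By (F1), $\operatorname{tr}J_w$ and $\operatorname{tr}(J_wJ_\emptyset)$ are then $O_P(1)$. Asymptotic freeness of $A$ from the matrices $\hat Y'V_w\hat Y$ gives
$$
n^{-1}\operatorname{tr}(J_wJ_{\tilde w}')=(1-r)^{-2}r^2\mathbf 1\{w=\tilde w\}+o_P(1).
$$
With (F2), this proves (b) under $\mathrm H_0$.

*Step 2: parts (a) and (c) for bounded rank.* Suppose that all $E_t$, and $x,y$, are supported on the first $\nu$ coordinates, with $\nu$ fixed. We identify $\Theta_a$ with its $\nu\times\nu$ block. Write $Y=(Y_1,Z_2)$, where $Y_1$ has $\nu$ columns and $Z_2$ is standard Gaussian and independent of $Y_1$. Put $\hat Y_1=Y_1(Y_1'Y_1)^{-1/2}$. The law of large numbers gives
$$
Y_1'Y_1/n=I+o_P(1),\qquad \sqrt\gamma\,\hat Y_1'D_a\hat Y_1=\Theta_a+o_P(1).
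$$

Choose an orthogonal $O=O(Y_1)$ whose first $\nu$ columns are $\hat Y_1$ and with $\operatorname{rank}(O-I)\le2\nu$. Then
$$
O'\mathring QO=\sqrt\gamma I_\nu\oplus\mathring Q_2,
$$
where $Q_2$ is a uniform projection of rank $p-\nu$ in $\mathbb R^{n-\nu}$, independent of $Y_1$. The upper left block of $O'D_aO$ is $\hat Y_1'D_a\hat Y_1$. Its lower right block differs from the lower right block $D_a^{(2)}$ of $D_a$ by a matrix of bounded rank and norm.

Multiply out $\operatorname{tr}(\mathring QV_w)$ in these blocks. One term uses only upper left blocks, and one uses only $\mathring Q_2$ and the $D_a^{(2)}$. Every other term contains a factor as in Lemma 1(c), with vectors determined by $Y_1$. Thus
$$
\operatorname{tr}(\mathring QV_w)=u_w+\operatorname{tr}(\mathring Q_2D^{(2)}_{w_1}\cdots\mathring Q_2D^{(2)}_{w_l})+o_P(1).
$$
The joint law of the traces on the right does not depend on the $E_t$. Comparison with the case $E_t=0$ and Lemma 1(b) prove (a). The same expansion gives $\hat Y_1'V_w\hat Y_1=\gamma^{-1/2}\Theta_w+o_P(1)$ for $w\ne\emptyset$.

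The first $\nu$ columns of $\sqrt n\,Y(Y'Y)^{-1}$ equal $\sqrt n\,Y_1(Y_1'Y_1)^{-1}+\omega$. Here $\|\omega\|=O_P(1)$, and the columns of $\omega$ lie in the orthogonal complement of the columns of $Y_1$ within the range of $Q$. Given $(Y_1,Q)$, the law of $\omega$ is invariant under rotations of that space.

For $w\ne\emptyset$ we have $\operatorname{tr}(QV_w)=o_P(n)$, because $Q$ differs from a uniform projection by bounded rank. So all terms containing $\omega$ are negligible in $x'J_wy$, which proves (c) for $w\ne\emptyset$.

The upper left block of $J_\emptyset$ is $\{Y_1'(I-Q_{Z_2})Y_1/n\}^{-1}$, where $Q_{Z_2}$ is the column projection of $Z_2$. This is $(1-r)^{-1}I+o_P(1)$, which proves (c) for $w=\emptyset$.

*Step 3: approximation by bounded rank.* Fix a small $\eta>0$. We construct symmetric $\tilde E_t$, of rank bounded in $n$, such that $\sum_tc_t\tilde E_t=0$, $I+\tilde E_t\succeq\min(\epsilon,\frac12)I$, and
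$$
\|E_t-\tilde E_t\|\le3\eta,\qquad \operatorname{tr}\tilde E_t=\operatorname{tr}E_t,\qquad |\operatorname{tr}\tilde E_s\tilde E_t-\operatorname{tr}E_sE_t|\le\eta .
\tag{7}
$$
Let $E_t^\circ$ be the compression of $E_t$ to the span of all eigenvectors of $E_1,\dots,E_k$ whose eigenvalues exceed $\eta$ in modulus. This span has dimension at most $C\eta^{-2}$, and $\|E_t-E_t^\circ\|\le2\eta$. Choose $\xi_t\in\mathbb R^k$ with the same Gram matrix as the matrices $E_t-E_t^\circ$.

On an orthogonal subspace, append a diagonal block to $E_t^\circ$. Its entries are $j$ copies of each of $\pm\xi_{ti}/\sqrt{2j}$, $i\le k$, and $j$ copies of $\operatorname{tr}(E_t-E_t^\circ)/j$. For large fixed $j$ this has all the required properties.

*Step 4: comparison.* Realize $Y$ as
$$
Y(E)=\sum_t\Pi_tZ(I+E_t)^{1/2},
$$
with $Z$ standard Gaussian. By (F2) and a finite grid, we may assume that the singular values of $Y(\cdot)/\sqrt n$ lie in $[c,C]$ on the triangle with vertices $0,E,\tilde E$. Then
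$$
\|J_w(E)-J_w(\tilde E)\|\le C\eta,\qquad \|J_w(E)-J_w(0)\|_F\le C .
\tag{8}
$$
Here and below in this step, $C$ does not depend on $\eta$. The first bound and Step 2 prove (c).

Let $\phi(E)$ denote $\operatorname{tr}(\mathring QV_w)$ or $\operatorname{tr}J_w$. It is a combination of traces of products of $Y/\sqrt n$, $Y'/\sqrt n$, $n(Y'Y)^{-1}$ and the $\Pi_t$. Use Hölder's inequality for the Schatten norms $\|\cdot\|_s$, and the Cauchy integral for the square root. On the triangle this gives
$$
|\phi^{(j)}[B_1,\dots,B_j]|\le C\prod_i\|B_i\|_{s_i}\qquad\Big(1\le j\le4,\ \sum_i1/s_i=1\Big),
$$
where the norm of a tuple is the sum of the norms of its members.

Write $\phi(E)=\phi(0)+\phi_2(E)+\phi_3(E)$, where $\phi_2$ consists of the linear and quadratic Taylor terms. The integral form of the remainder yields
$$
|\phi_3(E)|\le C,\qquad |\phi_3(E)-\phi_3(\tilde E)|\le C\|E-\tilde E\|_3\le C\eta^{1/3}.
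$$

Replace $Z$ by $ZO$, with an independent Haar $O\in SO(p)$. This preserves its law and amounts to replacing every $E_t$ by $OE_tO'$. The linear part of $\phi_2$ has the form $\sum_t\operatorname{tr}(B_tE_t)$ with $\|B_t\|\le C$, and the quadratic part is bounded in the Frobenius norm. So, given $Z$, the function $\phi_2(OEO')$ is $C$-Lipschitz in $O$ and has variance $O(1/p)$. By Schur's lemma, its mean is a combination, with bounded coefficients, of
$$
\operatorname{tr}E_t,\qquad \operatorname{tr}E_sE_t,\qquad p^{-1}\operatorname{tr}E_s\operatorname{tr}E_t .
$$
The same holds for $\tilde E$, with the same coefficients. By (4) and (7),
$$
\phi(E)-\phi(0)=O_P(1),\qquad |\phi(E)-\phi(\tilde E)|\le C\eta^{1/3}+o_P(1).
\tag{9}
$$

By (7), $u_w$ also changes by $O(\eta^{1/3})$ when $E$ is replaced by $\tilde E$. Letting $\eta\to0$ proves (a).

Since $J_w(0)$ is orthogonally invariant in law, (F1) gives $\operatorname{tr}(E_tJ_w(0))=O_P(1)$. Part (b) now follows from Step 1, the second bound in (8) and the first in (9). ∎

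*Proof of Theorem 2.2(i).* The vectors $d_a$ are jointly normal and independent of $Y$. They have means $\delta_a$ and covariances
$$
\operatorname{Cov}(d_a,d_b)=\mathbf 1\{a=b\}I+\sum_th_{at}h_{bt}E_t .
$$
Given $Y$, Lemma 3(b) shows that $d_a'J_wd_b$ has mean $\delta_a'J_w\delta_b+\mathbf 1\{a=b\}\operatorname{tr}J_w+O_P(1)$. By (4) and (5), its covariance with $d_{\tilde a}'J_{\tilde w}d_{\tilde b}$ is
$$
\mathbf 1\{ab=\tilde a\tilde b\}\operatorname{tr}(J_wJ_{\tilde w}')+\mathbf 1\{ab=\tilde b\tilde a\}\operatorname{tr}(J_wJ_{\tilde w})+O_P(\sqrt n).
$$
All higher joint cumulants are $O_P(n)$. Put $T_w=\Delta J_w\Delta'/n$, so that $T_\emptyset=T$. By Lemma 3(b) and (c), the conditional law given $Y$ of
$$
\sqrt n\,\kappa_w\big(T_w-\mathbf 1\{w=\emptyset\}\gamma^{-1}I\big)_{ab}-v_{awb}
\tag{10}
$$
converges in probability to that of $W^*$.

It remains to pass from $Q$ to $P$. Let $B=Y(Y'Y)^{-1}\Delta'$ and $\Lambda=(I+T)^{-1}$. Then $T_w=B'V_wB$ and
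$$
P=\begin{pmatrix}Q-B\Lambda B'&B\Lambda\\ \Lambda B'&I-\Lambda\end{pmatrix}.
$$
We have $T_w=O_P(n^{-1/2})$ for $w\ne\emptyset$, and $\Lambda=(1-r)I-(1-r)^2(T-\gamma^{-1}I)+O_P(n^{-1})$.

Substitute these in the definitions of $U$ and $W$. Each occurrence of $B\Lambda B'$ produces an additional factor $T_{\tilde w}$ with $\tilde w\ne\emptyset$. Hence $W_{awb}-v_{awb}$ equals (10) up to $o_P(1)$, and the trace defining $U_w$ equals $\operatorname{tr}(\mathring QV_w)+o_P(1)$. The last error is bounded, because $B\Lambda B'$ has rank at most $q$ and norm at most one. So the null expectations also agree up to $o(1)$. Lemma 3(a) completes the proof. ∎

### A.3 The Fisher information

In this subsection let $\tilde\Pi_1$ be $\Pi_1$ plus the projection on the last $q$ coordinates, and let $\tilde\Pi_t=\Pi_t$ for $t>1$. Thus $\sum_t\tilde\Pi_t=I_m$. Put $F_t=\Sigma_t^{-1}-I$. Under (4), $\|F_t\|_F+|\operatorname{tr}F_t|=O(1)$. Define linear operators on $m\times p$ matrices, with the Frobenius norm, by
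$$
\mathbf FS=\sum_t\tilde\Pi_tSF_t,\qquad \mathbf HS=rS+P\,\mathbf FS .
$$

**Lemma 4.** *Suppose that (4) and (5) hold, and that under the alternative $\|\mathbf H^{-1}\|\le C$ with probability at least $1-e^{-cn}$. Then $\mathcal E(\sqrt{\mathcal L})=O(n)$.*

*Proof.* Write $\xi\lesssim a$ if $(\mathbb E|\xi|^s)^{1/s}\le C_sa$ for every $s\ge1$. Such bounds are preserved by products and by conditional expectation. A bar denotes $\mathbb E(\cdot\mid P)$ under the alternative. The letters $A,B$ denote deterministic matrices.

*Step 1: the score.* Let $\ell(X)$ be the density of $X$ with respect to the standard Gaussian law, and let $G=-\nabla\log\ell$. For orthogonal $O$ we have $\mathcal L(OPO')=\mathbb E_0\{\ell(OX)\mid P\}$. Hence $\mathcal L$ is smooth and positive, and
$$
\partial_{ij}\log\mathcal L=-\langle\overline{GX'},\,e_ie_j'-e_je_i'\rangle .
$$
It follows that $\mathcal E(\sqrt{\mathcal L})\le\frac12\mathbb E\|\overline{GX'}\|_F^2$.

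The precision operator of $\Delta$ is $I+\mathbf F_\Delta$, where $\mathbf F_\Delta$ has bounded Hilbert–Schmidt norm. Therefore
$$
G=\mathbf FX-\tilde M+G_1 .
$$
Here $\tilde M$ and $G_1$ vanish outside the last $q$ rows, where they equal $M\Sigma_1^{-1}$ and $\mathbf F_\Delta(\Delta-M)-(\Delta-M)F_1$. Thus $\|\tilde M\|_F=O(n^{1/4})$ and $\|G_1\|_F\lesssim1$. Also $\|X\|\lesssim\sqrt n$. With $\Psi(A)=\overline{XAX'}$, it is enough to prove
$$
\|\bar X\tilde M'\|_F\lesssim\sqrt n,\qquad \|\Psi(F_t)\|_F\lesssim\sqrt n .
\tag{11}
$$

*Step 2: integration by parts.* Let $b_1,\dots,b_p$ be an orthonormal basis of the range of $P$, chosen as a function of $P$, and let $\Xi_{ij}=b_ib_j'-b_jb_i'$. Under $\mathbb P_0(\cdot\mid P)$ the law of $X$ is invariant under $X\mapsto e^{s\Xi_{ij}}X$. So, for a scalar polynomial $f$, the derivative of $\ell(X)f(X)\Xi_{ij}X$ along this flow has conditional null mean zero.

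Sum over $i<j$, using
$$
\sum_{i<j}\Xi_{ij}^2=-(p-1)P,\qquad \sum_{i<j}\langle S,\Xi_{ij}X\rangle\,\Xi_{ij}X=PSX'X-XS'X .
$$
The result is
$$
\overline{f\,\{(p-1)X+PGX'X-XG'X\}}=\overline{P(\nabla f)X'X-X(\nabla f)'X}.
$$
Equivalently,
$$
\overline{f\,(\mathbf HX-P\tilde M+R)}=n^{-1}\,\overline{P(\nabla f)X'X-X(\nabla f)'X},
\tag{12}
$$
where
$$
nR=-X+PG(X'X-nI)+nPG_1-XG'X .
$$

For unit vectors $x,y$, (5) gives $x'(X'\tilde\Pi_tX-n_t\Sigma_t)y\lesssim\sqrt n$ and $\|\Delta x\|\lesssim n^{1/4}$. By Minkowski's inequality,
$$
\|B(X'\tilde\Pi_tX-n_t\Sigma_t)A\|_F\lesssim\sqrt n\,\|B\|_F\|A\|_F,\qquad \|\Delta A\|_F\lesssim n^{1/4}\|A\|_F .
$$
Since $\sum_tn_t\Sigma_t=nI$, the choices $B=F_t$ and $B=\tilde M$, together with $\|G_1\|_F\lesssim1$, give $\|G(X'X-nI)A\|_F\lesssim n\|A\|_F$. Since $\sum_tn_tF_t\Sigma_t=0$, we also have
$$
G'X=\sum_tF_t(X'\tilde\Pi_tX-n_t\Sigma_t)+(G_1-\tilde M)'X .
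$$
The last term involves $X$ only through $\Delta$, so $\|G'XA\|_F\lesssim\sqrt n\|A\|_F$. Consequently
$$
\|RA\|_F\lesssim\|A\|_F .
\tag{13}
$$

*Step 3: solving (12).* The identity $r\mathbf H^{-1}=I-\mathbf H^{-1}P\mathbf F$ shows that, on the event $\|\mathbf H^{-1}\|\le C$,
$$
\|(\mathbf H^{-1}S)A\|_F\le C\|SA\|_F+C\|A\|\sum_t\|SF_t\|_F .
\tag{14}
$$
The complementary event can be ignored in bounding conditional moments of $X$. Its probability is exponentially small, while those moments grow at most polynomially.

Taking $f=1$ in (12) gives $\mathbf H\bar X=P\tilde M-\bar R$. By (13) and (14),
$$
\|\bar XA\|_F\lesssim n^{1/4}\|A\|_F .
\tag{15}
$$
This proves the first bound in (11).

Next fix a unit vector $x$ and take $f=(Xx)_i$, $i\le m$. Then $\mathbf H\,\overline{(Xx)_iX}=S^{(i)}$, where
$$
S^{(i)}=n^{-1}\,\overline{Pe_ix'X'X-Xxe_i'X}+(\bar Xx)_iP\tilde M-\overline{(Xx)_iR}.
$$
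The quantity $(\sum_i\|S^{(i)}A\|_F^2)^{1/2}$ is at most the conditional mean of
$$
n^{-1}\sqrt p\,\|x'X'XA\|+n^{-1}\|Xx\|\|XA\|_F+\|\bar Xx\|\|\tilde MA\|_F+\|Xx\|\|RA\|_F .
$$
By (13) and (15), this is $\lesssim\sqrt n\|A\|_F$. For a unit vector $y$, the $i$-th column of $\Psi(yx')$ is $(\mathbf H^{-1}S^{(i)})y$. So (14) gives $\|\Psi(yx')\|_F\lesssim\sqrt n$. The singular value decomposition then gives, in terms of the trace norm,
$$
\|\Psi(A)\|_F\lesssim\sqrt n\,\|A\|_1 .
\tag{16}
$$

The trace norm of $F_s$ need not be bounded, so we use (12) once more. Take $f=X_{ij}$, multiply on the right by $F_se_je_i'$, and sum over $i,j$:
$$
r\Psi(F_s)=-\sum_tP\tilde\Pi_t\Psi(F_tF_s)+P\tilde MF_s\bar X'-\overline{RF_sX'}+n^{-1}\overline{\operatorname{tr}(X'XF_s)}\,P-n^{-1}\Psi(F_s).
$$
Every term on the right has Frobenius norm $\lesssim\sqrt n$.

- For the first, use (16) and $\|F_tF_s\|_1\le\|F_t\|_F\|F_s\|_F$.
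- For the second and third, use (15) and (13).
- For the fourth, use $\operatorname{tr}(X'XF_s)-n\operatorname{tr}F_s\lesssim\sqrt n$ and $\operatorname{tr}F_s=O(1)$.
- For the last, use $\|X\|^2\lesssim n$.

This proves (11). ∎

**Lemma 5.** *If the hypotheses of Lemma 4 hold, then $\mathcal L$ is uniformly integrable under $\mathbb P_0$. In particular, the alternative law of $P$ is contiguous to the null law.*

*Proof.* Lemmas 2 and 4 give $\mathbb E_0\mathcal L\log\mathcal L=O(1)$. ∎

**Lemma 6.** *If $K$ is bounded, the hypotheses of Lemma 4 hold.*

*Proof.* Conditions (4) and (5) were noted after (6). For $s\in[0,1]$, let $\mathbb P_s$ and $\mathbf H_s$ correspond to the parameters $(sE_t,sM)$. We first bound $\mathbf H_s^{-1}$ under the null law, and then increase $s$ in steps.

Put $\tilde D_a=\sum_tg_a(t)\tilde\Pi_t$ and
$$
\mathbf ES=\sum_t\tilde\Pi_tSE_t,\qquad \mathbf NS=r^{-1}(P-rI)\,\mathbf ES=\sum_a\mathring P\tilde D_aS\Theta_a .
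$$
Direct multiplication gives
$$
\mathbf H_s=r(I-s\mathbf N)(I+s\mathbf E)^{-1}.
$$
Regard $\mathbf N^l$ as a $p\times p$ array of $m\times m$ blocks. Its $(i,j)$ block is $\sum_{|w|=l}(\Theta_w)_{ij}\mathring P\tilde D_{w_1}\cdots\mathring P\tilde D_{w_l}$. The squared norm of an array is at most the sum of the squared norms of its blocks. So for fixed $l\ge2$, Lemma 1(d) gives, with null probability tending to one,
$$
\|\mathbf N^l\|^2\le Cl^2\sum_{|w|=l}\|\Theta_w\|_F^2=Cl^2\operatorname{vec}(I)'\Gamma^l\operatorname{vec}(I)\le Cl^2\|\Gamma\|^{l-2}\Big\|\sum_a\Theta_a^2\Big\|_F^2 .
$$
Since $\limsup\|\Gamma\|<1$, we can fix $l$ for which this is at most $1/4$. As $\|\mathbf N\|\le C$, the Neumann series bounds $(I-s\mathbf N)^{-1}$. Thus there is $\eta>0$ such that
$$
\mathbb P_0\big\{s_{\min}(\mathbf H_s)\ge\eta\ \text{ for all }s\in[0,1]\big\}\to1 .
\tag{17}
$$

Suppose that the law of $P$ under $\mathbb P_s$ is contiguous to the null law, as it is for $s=0$. Then (17) also holds under $\mathbb P_s$. Construct the data matrices for $s$ and $s+\zeta\le1$ from the same Gaussian noise. With probability tending to one they differ in norm by at most $C\zeta\sqrt n$.

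The function $s_{\min}(\mathbf H_{s+\zeta})$ is Lipschitz in $P$ for the operator norm. By (F2) and (F3), there is $\zeta_0>0$, independent of $s$ and $n$, such that for $0<\zeta\le\zeta_0$,
$$
\mathbb P_{s+\zeta}\big\{s_{\min}(\mathbf H_{s+\zeta})\ge\eta/2,\ s_{\min}(X)\ge c\sqrt n\big\}\to1 .
$$
For small fixed $c'$, we still have $s_{\min}(\mathbf H_{s+\zeta})\ge\eta/4$ within Frobenius distance $c'\sqrt n$ of this event. By Gaussian concentration, that neighborhood has probability at least $1-e^{-cn}$.

So the hypotheses of Lemma 4 hold at $s+\zeta$, and Lemma 5 gives contiguity there. Finitely many steps reach $s=1$. ∎

### A.4 The limit of the likelihood ratio

*Proof of Theorem 2.2(ii).* Let $f=\sqrt{\mathcal L}$. By Lemmas 2, 4 and 6,
$$
\mathbb E_0(f-f_d)^2\le C/d .
\tag{18}
$$
Both laws of $P$ are invariant under conjugation by $\prod_tO(n_t)$. Hence $f$ and $f_d$ are invariant too. By the first fundamental theorem for the orthogonal group [26], $f_d$ is a polynomial of degree at most $d$ in the quantities
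$$
\operatorname{tr}(P\Pi_{t_1}\cdots P\Pi_{t_l}),\qquad (P\Pi_{t_1}\cdots P\Pi_{t_l}P)_{n+a,n+b},\qquad l\le d .
$$
The span of $I$ and $\mathring P$ is an algebra containing $P$. The span of $I$, the $D_a$ and $\sum_ae_{n+a}e_{n+a}'$ is an algebra containing the $\Pi_t$, and $D_ae_{n+b}=0$. Reducing words with these relations shows that $f_d$ is a polynomial in the $U_w$ and $W_{awb}$ with $|w|\le d$, of degree bounded in terms of $d$.

Words related by the symmetries listed before Theorem 2.2 give identical statistics. Keep one from each class, and call the resulting family $\mathcal Z$. By part (i), its null limit $\mathcal Z^*$ has independent nondegenerate normal coordinates.

The coefficients of $f_d$, as a polynomial in $\mathcal Z$, are bounded in $n$. Otherwise, divide by the largest coefficient and pass to a subsequence. Since $\mathbb E_0f_d^2\le1$, we would obtain a nonzero polynomial that vanishes almost surely at $\mathcal Z^*$, which is impossible.

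From any subsequence we can therefore extract a further one along which:

- all $u_w$ and $v_{awb}$ converge, to a family $h$;
- the coefficients of every $f_d$ converge;
- $(\mathcal Z,f)$ converges in law under $\mathbb P_0$ to some $(\mathcal Z^*,f^*)$.

By (18) and Fatou's lemma, $f^*$ is an $L^2$ limit of polynomials in $\mathcal Z^*$. Hence it is a function of $\mathcal Z^*$. Let $\varphi$ be a bounded continuous function of finitely many coordinates. Lemma 5 and part (i) give
$$
\mathbb E\{(f^*)^2\varphi(\mathcal Z^*)\}=\lim\mathbb E_0\{\mathcal L\,\varphi(\mathcal Z)\}=\mathbb E\,\varphi(\mathcal Z^*+h).
$$
Thus $(f^*)^2$ is the density of the law of $\mathcal Z^*+h$ with respect to that of $\mathcal Z^*$.

Let $S^*$ be the series (3) with $d=\infty$, formed from $h$ and $\mathcal Z^*$. The covariance formulas give $\operatorname{Cov}(S^*,\mathcal Z^*)=h$. By (6) and its uniform geometric tail, $\operatorname{Var}S^*=K^*:=\lim K$. The Cameron–Martin formula now gives
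$$
(f^*)^2=\exp(S^*-K^*/2).
$$
This limit is positive and has mean one, so Le Cam's first lemma gives mutual contiguity. Moreover, $\log\mathcal L-S_d+K/2$ converges to a centered normal variable of variance at most $C\rho^d$. The subsequence was arbitrary, so the assertion follows. ∎

### A.5 The limits of the power envelopes

*Proof of Theorem 2.1.* It suffices to treat sequences of alternatives along which $K$ and $K_{\rm sep}$ converge in $[0,\infty]$, and we may pass to further subsequences. By (6), the two limits are finite or infinite together.

*Finite limits.* Section A.4 and the Neyman–Pearson lemma give the limit of $\beta$.

For $\beta_{\rm sep}$, split $\mathcal Z$ into $\mathcal Z_2=(W_{awb})_{w\ne\emptyset}$ and the remaining coordinates $\mathcal Z_1$. By Section A.2, the coordinates of $\mathcal Z_1$ are functions of $(Q,T)$ up to $o_P(1)$. Using only these in (3) gives the lower bound for $\beta_{\rm sep}$.

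For the upper bound, put $\hat B=BT^{-1/2}$, with $B=Y(Y'Y)^{-1}\Delta'$. Under $\mathrm H_0$, given $(Q,T)$, this is a uniform orthonormal $q$-frame in the range of $Q$. For $w\ne\emptyset$,
$$
W_{awb}=\sqrt n\,(\hat B'V_w\hat B)_{ab}+o_P(1).
$$
The conditional law of the leading terms given $(Q,T)$ is therefore their conditional law given $Q$. By (10), it converges in probability to the law of $\mathcal Z_2^*$.

Let $\varphi_n$ be separated tests of level $\alpha$. In any subsequential null limit of $(\varphi_n,\mathcal Z_1,\mathcal Z_2)$, the last component is independent of the first two. The limit of $\mathcal L$ is a product of two mean-one factors, depending on $\mathcal Z_1^*$ and on $\mathcal Z_2^*$. By uniform integrability, the limiting power is $\mathbb E\{\varphi^*\exp(S_1^*-K^*_{\rm sep}/2)\}$. Here $\mathbb E\varphi^*\le\alpha$, $K^*_{\rm sep}=\lim K_{\rm sep}$ and $S_1^*\sim N(0,K^*_{\rm sep})$. The Neyman–Pearson lemma gives the upper bound.

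*Infinite limits.* We show that $\beta_{\rm sep}\to1$. Along a subsequence, one of four cases occurs.

*Case 1: $\max_t\|E_t\|_F\to\infty$.* Since $\sum_tc_tE_t=0$, some pair $s,t$ has $\|E_s-E_t\|_F\to\infty$. Remove $j=\lfloor\eta n\rfloor$ rows $y_i'$ from block $s$ of $Y$ and $j$ rows $z_i'$ from block $t$, where $\eta>0$ is small. Let $nS$ be the Gram matrix of the remaining rows. By (F2), we may assume that the eigenvalues of $S$ lie in $[c,C]$.

Given $S$, the matrices $B_i=S^{-1/2}(y_iy_i'-z_iz_i')S^{-1/2}$ are i.i.d. with mean $\bar B=S^{-1/2}(E_s-E_t)S^{-1/2}$. Their covariance operator has bounded norm. The statistics
$$
R_1=\frac1j\sum_i\operatorname{tr}B_i,\qquad R_2=\frac1{j(j-1)}\sum_{i\ne i'}\operatorname{tr}(B_iB_{i'})
$$
are invariant functions of $Y$, and hence functions of $Q$. Their conditional means are $\operatorname{tr}\bar B$ and $\|\bar B\|_F^2$. Their conditional variances are $O(p/j)$ and $O(\|\bar B\|_F^2/j+p^2/j^2)$, both of which are $O(1)$. So both statistics are $O_P(1)$ under $\mathrm H_0$, whereas $R_2\to\infty$ in probability under the alternative.

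*Case 2: the $\|E_t\|_F$ are bounded and $\max_t|\operatorname{tr}E_t|\to\infty$.* Choose $s,t$ with $|\operatorname{tr}(E_s-E_t)|\to\infty$. Let $S_0$ be the matrix $S$ computed from $Y(0)=Z$. Then $\|S^{-1}-S_0^{-1}\|_F=O_P(1)$, and (F1) gives
$$
\operatorname{tr}\bar B=p^{-1}\operatorname{tr}(S_0^{-1})\operatorname{tr}(E_s-E_t)+O_P(1).
$$
Hence $|R_1|\to\infty$ in probability.

*Case 3: (4) holds and $\operatorname{tr}\Omega/\sqrt n\to\infty$.* Given $Y$, the statistic $n\operatorname{tr}T-qn/\gamma$ has mean at least $c\operatorname{tr}\Omega-O_P(1)$, by Lemma 3(b) and (F2). Its variance is $O_P(n+\operatorname{tr}\Omega)$. Under $\mathrm H_0$ it is $O_P(\sqrt n)$, so it gives a consistent test.

*Case 4: (4) and (5) hold and $\liminf\|\Gamma\|\ge1$.* Use the first sum in (3), with traces computed from $Q$. By Lemma 3(a), it is asymptotically normal under both hypotheses, with the same variance. Its squared standardized shift is
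$$
\sum_{l\le d}\frac{\operatorname{tr}\Gamma^l}{2l}\ge\sum_{2j\le d}\frac1{4j}-o(1).
$$
Since $d$ is arbitrary, $\beta_{\rm sep}\to1$. ∎

Finally we prove the assertion in Remark 1. Suppose that $\lim p/n_t<1$ and $x'\Sigma_tx\to0$ for some unit vectors $x$. From $\sum_sc_sE_s=0$ and the Cauchy–Schwarz inequality,
$$
\|\Gamma\|\ge\gamma\sum_sc_s(x'E_sx)^2\ge\frac{\gamma c_t}{1-c_t}(x'E_tx)^2 .
$$
The right side eventually exceeds one, so $K=K_{\rm sep}=\infty$. The smallest eigenvalue of $(Y'Y)^{-1}A_t$ is at most $x'A_tx/\|Yx\|^2$, which tends to zero in probability. Under $\mathrm H_0$ it is bounded away from zero with probability tending to one. Hence $\beta_{\rm sep}\to1$ in this case too.
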